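\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\dv}{\,d\varpi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\operatorname{Av}}
\newcommand{\one}{\mathbf 1}

\title{\bf Nonconvex Mean-Field Stochastic Optimal Control Problems:
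Quadratic Growth and Particle Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We study mean-field control problems with smooth nonconvex data,
unconstrained controls and a controlled, possibly degenerate diffusion. Fix a control whose associated
Lagrangian has bounded second derivatives. We prove that the cost has local quadratic growth in $L^2$
at this control if and only if three conditions hold: a global Nash condition, a Weierstrass condition
weighted by the solution of a stochastic Riccati equation, and a Jacobi condition. For linear quadratic
problems with bounded coefficients they become the three conditions in Sun's criterion for uniform
convexity. Peng's second-order adjoint process cannot replace the Riccati solution. When the agents
interact through bounded functions of their states only, we also prove that global quadratic growth is
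equivalent to a stability inequality for the $N$-agent problem with error $O(1/N)$. Under global
quadratic growth the optimal values therefore converge at the sharp rate $1/N$. No ellipticity,
convexity or smoothness of the value function is assumed.

\medskip
\noindent{\bf AMS subject classifications.} 49K45, 49N80, 49N10, 93E20

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, with
augmented natural filtration $\{\cF_s\}_{s\ge0}$. Fix $0\le t<T$, an initial state
$\xi\in L^2_{\cF_t}(\Omega;\R^n)$ and a separable Hilbert space $\KK$. The state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=b(s,X(s),u(s),z(s))\,ds+\sigma(s,X(s),u(s),z(s))\,dW(s),\qquad X(t)=\xi,\\
&z(s)=\E\,\f(s,X(s),u(s))\ \ (s<T),\qquad z(T)=\E\,\psi(X(T)),
\end{aligned}\right.
\end{equation}
where $\f,\psi$ take values in $\KK$. We call $z$ the {\it mean field}. Controls belong to the Hilbert
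space $\cU$ of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_t^T|u|^2ds<\infty$,
and the cost functional is
\begin{equation}\label{cost}
J(u)=\E\Big\{g(X(T),z(T))+\int_t^Tf(s,X(s),u(s),z(s))\,ds\Big\}.
\end{equation}

{\bf Problem (MF).} Minimize $J$ over $\cU$.

\medskip
We write $V=\inf J$. We say that $J$ has {\it quadratic growth} at $\bar u$ if, for some $\delta>0$,
\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2
\end{equation}
for all $u$ in a neighborhood of $\bar u$ in $\cU$. The growth is {\it global} if \eqref{growth} holds
on all of $\cU$.

The linear quadratic (LQ) case, with $z=(\E X,\E u)$, was studied by Yong \cite{Y}. There, quadratic
growth at a stationary control is the same as uniform convexity. Building on \cite{SLY}, Sun
\cite[Theorem 5.2]{S} characterized uniform convexity by three conditions. In his notation, the Riccati
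equation without mean-field terms must have a strongly regular solution $P$, the matrix
\begin{equation}\label{Sigma}
\Sigma=R+\bar R+(D+\bar D)^\top P(D+\bar D)
\end{equation}
must be uniformly positive, and a second Riccati equation, for the mean, must be solvable. The control
weights may be negative. For LQ problems with random coefficients see \cite{SXY,SXZ}.

For nonlinear problems with controlled diffusion, the maximum principles of Peng \cite{P} and
Buckdahn--Djehiche--Li \cite{BDL} give necessary conditions, as do the second-order results of
Bonnans--Silva \cite{BS} and Frankowska--Zhang--Zhang \cite{FZZ}. The usual sufficient conditions
assume convexity; see, for instance, \cite{ABC}. Briani--Cardaliaguet \cite{BC} studied stable
minimizers under nondegenerate additive noise, and H\"ofer--Soner \cite{HS} proved in great generality
that global minimizers are equilibria of a mean-field game. In deterministic control, quadratic growth
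has an exact characterization \cite{MO}. We know of no such result for Problem (MF).

Problem (MF) is meant to describe the control of $N$ interacting agents for large $N$. For convergence
of the optimal values see Lacker \cite{La}. The rate is $1/N$ if the limiting value function is smooth
\cite{GPW}, and is slower in general \cite{DDJ}. For nonconvex problems, the closest result is that of
Cardaliaguet--Jackson--Mimikos-Stamatopoulos--Souganidis \cite{CJMS}. They obtain the rate $1/N$,
locally uniformly in the initial configuration, where the minimizer is unique and stable. Their proof
uses the regularity that comes from nondegenerate additive noise.

This leaves three questions. (a) What do Sun's conditions become outside the LQ class? (b) Do they
still characterize quadratic growth? (c) What do they imply for a finite population when the diffusion
is controlled and degenerate?

We answer them under the smoothness assumptions (H1)--(H2) of Section 2. The second of these bounds the
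Hessian of the Lagrangian, and it is automatic for the state equation of \cite{S} with bounded
coefficients. Theorem \ref{main} states that quadratic growth at $\bar u$ is equivalent to the
following three conditions.
\begin{itemize}
\item[(N)] The control $\bar u$ is a {\it global} minimizer, with quadratic growth, of the classical
control problem in which the mean field and its multiplier are frozen.
\item[(W)] A strict Weierstrass inequality holds for instantaneous changes of the controls of the whole
population. The change in the diffusion is weighted by a Riccati solution.
\item[(J)] The second variation is positive in every nonzero direction.
\end{itemize}
Theorem \ref{particle} assumes in addition that $\f,\psi$ are bounded deterministic functions of the
state only, and takes independent, identically distributed initial states. It states that global
quadratic growth is equivalent to the inequality
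\[
J_N(\mathbf u)\ge J(\bar u)+\frac cN\sum_{i=1}^N\|u^i-\bar u^i\|^2-\frac KN
\]
for all large $N$ and all fully informed controls $\mathbf u$ of the $N$ agents. Both are equivalent to
(N), (J) and convergence of the mean fields of all minimizing sequences to that of $\bar u$. The rate
$1/N$ follows. We do not treat control constraints or common noise.

For the first theorem we split a small perturbation into its weak limit, an oscillating part and a part
carried by rare events. These are controlled by (J), (W) and (N), respectively. Splittings of this kind
were used for strong minima in the calculus of variations by Grabovsky--Mengesha \cite{GM}. The test
controls for (W) adapt Sun's device of multiplying a control by the Brownian motion, and those for (N)
resemble the coin flip in \cite{HS}. For the second theorem we quantize the empirical mean field at
every dyadic scale. To each cell we attach a one-agent problem by Lagrange duality, in the spirit of
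Aubin--Ekeland \cite{AE}. The cell depends on the future, so we bound the one-agent costs from below by
martingales, as in pathwise duality \cite{Ro}.

Section 2 sets up the notation and Section 3 proves the splitting formulas. Sections 4 and 5 establish
the necessity and the sufficiency of the three conditions. Section 6 treats the $N$-agent problem, and
Section 7 contains examples.

\section{Preliminaries}

The letter $K$ denotes constants that may change from line to line, and $\top$ denotes adjoints. Let
$\varpi$ be Lebesgue measure on $[t,T)$ plus a unit mass at $T$. At $s=T$ we put $b=0$, $\sigma=0$,
$u=0$, $f=g$ and $\f=\psi$, so that $J(u)=\E\int f\dv$. The spaces $L^1,L^2$ and the norm $\|\cdot\|$
refer to $\varpi\otimes\PP$, and $\cH=L^2(\varpi;\KK)$. We abbreviate ``uniformly integrable'' to UI.

\medskip
{\bf(H1)} The maps $b,\sigma,f,\f$ are progressively measurable in $(s,\omega)$ and twice continuously
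differentiable in $(x,u,z)$. The first derivatives of $b,\sigma,\f$ and the second derivatives of $f$
are bounded. At $(x,u,z)=0$ we have $b,\sigma,\f,\nabla f\in L^2$ and $f\in L^1$.

\medskip
Under (H1), equation \eqref{state} is well posed and $J$ is continuous. Fix $\bar u\in\cU$, and let
$\bar Z=(\bar X,\bar u,\bar z)$ be the corresponding solution. Put
\begin{align*}
H(s,x,u,z)&=\ip{p(s)}{b}+\ip{q(s)}{\sigma}+f,\qquad \lambda(s)=\E H_z(s,\bar Z(s)),\\
L(s,x,u,z)&=H(s,x,u,z)+\ip{\lambda(s)}{\f(s,x,u)-z},
\end{align*}
where $(p,q)$ is the square integrable solution of the linear mean-field backward equation
(see \cite{BLP})
\[
dp=-L_x\,ds+q\,dW,\qquad p(T)=L_x(T).
\]
Derivatives written without arguments are evaluated at $\bar Z$. By construction $\E L_z=0$.

\medskip
{\bf(H2)} The second derivatives of the {\it Lagrangian} $L$ in $(x,u,z)$ are bounded, uniformly in all
variables.

\begin{remark}
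If $b,\sigma,\f,\psi$ are affine, then (H2) holds for every $\bar u$. If they have bounded second
derivatives, it holds whenever $p,q,\lambda$ are bounded, and the bound on $q$ is not needed when
$\sigma$ is affine. Moreover, if $\sigma$ does not depend on $z$ and $f_x,f_z,g_x,g_z$ are bounded, then
$\lambda$ is bounded. So is $p$, which then solves a linear backward equation with bounded data.
\end{remark}

We assume (H1)--(H2) throughout. For $\zeta=(y,w,\mu)\in\R^n\times\R^m\times\KK$, let
$\beta(\zeta),\gamma(\zeta),\chi(\zeta)$ be the increments of $b,\sigma,\f$ from $\bar Z$ to
$\bar Z+\zeta$. The map $\chi$ does not depend on $\mu$. Set
\[
F(\zeta)=L(\bar Z+\zeta)-L(\bar Z)-\nabla L(\bar Z)\zeta .
\]
For $\Psi\in\{\beta,\gamma,\chi\}$ and $0<\e\le1$, put $\Psi_\e(\zeta)=\e^{-1}\Psi(\e\zeta)$ and
$F_\e(\zeta)=\e^{-2}F(\e\zeta)$. Let $\Psi_0=\nabla\Psi(0)$ and $F_0(\zeta)=\cB(\zeta,\zeta)$, where
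$\cB=\frac12\nabla^2L(\bar Z)$. The maps $\Psi_\e$ and $\nabla F_\e$ vanish at $0$ and are Lipschitz,
uniformly in $\e\in[0,1]$. Given $w\in\cU$, let $\zeta=(y,w,\mu)$ solve
\begin{equation}\label{sys}
dy=\beta_\e(\zeta)\,ds+\gamma_\e(\zeta)\,dW,\qquad y(t)=0,\qquad \mu=\E\chi_\e(\zeta),
\end{equation}
and define $I_\e(w)=\E\int F_\e(\zeta)\dv$. Gronwall's inequality gives $\|\zeta\|\le K\|w\|$. We define
$I^f_\e(w)$ in the same way with $\chi$ replaced by $0$, so that $\mu=0$.

The {\it frozen problem} is the classical problem of minimizing
\[
J^f(u)=\E\int\big[f(s,X,u,\bar z)+\ip{\lambda}{\f(s,X,u)}\big]\dv,
\]
where $X$ solves the first line of \eqref{state} with $\bar z$ in place of $z$.

\begin{proposition}\label{rep}
For $w\in\cU$ and $0<\e\le1$,
\[
J(\bar u+\e w)-J(\bar u)=\e\,\E\int_t^T\ip{L_u}{w}ds+\e^2I_\e(w).
\]
The same formula holds for $J^f$ and $I^f_\e$. In particular, $L_u=0$ if $\bar u$ is a local minimizer
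of $J$ or of $J^f$.
\end{proposition}

\begin{proof}
Let $\zeta=(y,w,\mu)\in L^2$ be progressively measurable, with $dy=\beta(\zeta)ds+\gamma(\zeta)dW$ and
$y(t)=0$. It\^o's formula for $\ip py$ gives
\begin{equation}\label{identity}
\E\int[f(\bar Z+\zeta)-f(\bar Z)]\dv
=\E\int\big[\ip{L_u}w+\ip{L_z}\mu+\ip\lambda{\mu-\chi(\zeta)}+F(\zeta)\big]\dv .
\end{equation}
If $\mu=\E\chi(\zeta)$, the two middle terms have mean zero. If $\mu=0$, moving the term in $\lambda$ to
the left gives the increment of $J^f$. Rescaling yields the formulas. The last assertion follows from
$|I_\e(w)|+|I_\e^f(w)|\le K\|w\|^2$.
\end{proof}

\begin{lemma}\label{stab}
Let $\e\in[0,1]$, and let $\zeta=(y,w,\mu)\in L^2$ be progressively measurable with $\mu$ deterministic.
Define its residual by
\[
\varrho=\Big\|y-\int_t^\cdot\beta_\e(\zeta)ds-\int_t^\cdot\gamma_\e(\zeta)dW\Big\|+|\mu-\E\chi_\e(\zeta)|_\cH .
\]
Then $\big|I_\e(w)-\E\int F_\e(\zeta)\dv\big|\le K\varrho\,(\|w\|+\varrho)$.
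\end{lemma}

\begin{proof}
By Gronwall's inequality, $\zeta$ is within $K\varrho$ in $L^2$ of the solution of \eqref{sys}. Now use
$|\nabla F_\e(\zeta)|\le K|\zeta|$.
\end{proof}

From now on $\e_k$ is a positive sequence tending to $0$, and we write $\Psi_k,F_k$ for
$\Psi_{\e_k},F_{\e_k}$.

\begin{lemma}\label{lin}
Let $\zeta_k$ be bounded in $L^2$, let $|\alpha_k|^2$ be UI, and let $\Psi\in\{\beta,\gamma,\chi\}$. Then

{\rm(i)} $\Psi_k(\zeta_k+\alpha_k)-\Psi_k(\zeta_k)-\Psi_0\alpha_k\to0$ in $L^2$;

{\rm(ii)} $|\alpha_k|\,|\Psi_k(\zeta_k)-\Psi_0\zeta_k|\to0$ in $L^1$;

{\rm(iii)} $F_k(\zeta_k+\alpha_k)-F_k(\zeta_k)-2\cB(\zeta_k,\alpha_k)-F_0(\alpha_k)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\theta_k$ be the supremum of $|\nabla\Psi(\zeta)-\nabla\Psi(0)|+|\nabla^2F(\zeta)-\nabla^2F(0)|$ over
$|\zeta|\le\e_k(|\zeta_k|+|\alpha_k|)$. It is bounded and tends to $0$ in measure, so
$\|\theta_k\alpha_k\|\to0$. By Taylor's formula, the expression in (i) is bounded by
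$\theta_k|\alpha_k|$, and the other two by $\theta_k|\alpha_k|(|\zeta_k|+|\alpha_k|)$.
\end{proof}

The functional $I_0^f$ is the cost of a classical LQ problem with the bounded random coefficients
\[
(A,B,C,D)=(b_x,b_u,\sigma_x,\sigma_u),\qquad (Q,S,R)=\tfrac12(L_{xx},L_{ux},L_{uu}),\qquad G=\tfrac12L_{xx}(T).
\]
Let $J^a(s,\eta;w)=\E\int_{[s,T]}F_0(y,w,0)\dv$ be its cost when the linear state starts from
$y(s)=\eta$. Here $C$ and $D$ are linear maps into $\R^{n\times d}$. A $d$-tuple $\Lambda$ of symmetric
matrices is likewise viewed as the map $y\mapsto(\Lambda_1y,\dots,\Lambda_dy)$. We quote the following
from Sun--Xiong--Yong \cite[Section 5 and Theorem 6.3; Section 9 for $d>1$]{SXY}. To match their
setting, extend $R$ to $[0,t)$ by the identity and the other coefficients by zero.

\begin{lemma}\label{sre}
Suppose $I_0^f$ is uniformly convex, that is, $I^f_0(w)\ge\delta\|w\|^2$ on $\cU$ for some $\delta>0$.
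Then the stochastic Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&dP=-\big[PA+A^\top P+C^\top PC+\Lambda^\top C+C^\top\Lambda+Q-\Theta^\top\Sigma_0\Theta\big]ds
+\textstyle\sum_j\Lambda_j\,dW_j,\\
&P(T)=G,\quad\Sigma_0=R+D^\top PD,\quad\Theta=-\Sigma_0^{-1}\big[B^\top P+D^\top(PC+\Lambda)+S\big]
\end{aligned}\right.
\end{equation}
has an adapted solution with $P$ symmetric, bounded and continuous, $\Lambda$ square integrable and
$\Sigma_0$ uniformly positive, such that $\inf_wJ^a(s,\eta;w)=\E\ip{P(s)\eta}\eta$ for all
$s\in[t,T]$ and $\eta\in L^2_{\cF_s}(\Omega;\R^n)$.
\end{lemma}

\section{Splitting of the Cost Functional}

The first formula separates a bounded sequence of perturbations from its weak limit.

\begin{proposition}\label{split1}
Let $w_k\to0$ weakly in $\cU$, and let $\zeta_k=(y_k,w_k,\mu_k)$ solve \eqref{sys} with $\e=\e_k$. Then
$y_k(s)\to0$ weakly in $L^2(\Omega)$ for every $s$, and
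\[
I_{\e_k}(w+w_k)=I_0(w)+I_{\e_k}(w_k)+o(1),\qquad w\in\cU .
\]
In particular, $I_\e(w)\to I_0(w)$ and $I_\e^f(w)\to I_0^f(w)$ as $\e\to0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lin}(ii), $\Psi_k(\zeta_k)-\Psi_0\zeta_k\to0$ weakly in $L^2$. So every weak limit point of
$\zeta_k$ solves \eqref{sys} with $\e=0$ and zero control, and must vanish. Hence $\zeta_k$ and
$\Psi_k(\zeta_k)$ tend weakly to zero. The same is true of $y_k(s)$, which is a bounded linear function
of $(\beta_k(\zeta_k),\gamma_k(\zeta_k))$.

Let $\alpha$ solve \eqref{sys} with $\e=0$ and control $w$. By Lemma \ref{lin}(i), the residual of
$\zeta_k+\alpha$ tends to zero. The formula follows from Lemmas \ref{stab} and \ref{lin}(iii), because
$\E\int\cB(\zeta_k,\alpha)\dv\to0$. For the last assertion take $w_k=0$, and then also $\chi=0$.
\end{proof}

The second formula shows that on rare events the mean field is frozen. We call
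$\int_t^T|w|^2ds$ the {\it energy} of $w$.

\begin{proposition}\label{split2}
Let $a_k\in\cU$ have UI energies, and let $\zeta_k=(y_k,a_k,\mu_k)$ solve \eqref{sys} with $\e=\e_k$.

{\rm(i)} The random variables $\sup_s|y_k(s)|^2$ are UI.

{\rm(ii)} Let $c_k$ be bounded in $\cU$ and vanish before a stopping time $\tau_k\le T$, where
$\PP(\tau_k<T)\to0$. Then
\[
I_{\e_k}(a_k+c_k)=I_{\e_k}(a_k)+I^f_{\e_k}(c_k)+o(1).
\]
\end{proposition}

\begin{proof}
(i) Switch $a_k$ off once its accumulated energy reaches $M$, and let $y_k^M$ solve the state equation
with this control and the same input $\mu_k$. Then $\E\sup|y^M_k|^4\le K(1+M^2)$, and
$\E\sup|y_k-y_k^M|^2\le K\E(\int_t^T|a_k|^2ds-M)^+$. The last quantity tends to zero as $M\to\infty$,
uniformly in $k$.

(ii) Let $\zeta_k'=(y_k',c_k,0)$ be the solution that defines $I^f_{\e_k}(c_k)$. It vanishes outside
$O_k=\{\tau_k<T\}$. By (i), and since $\mu_k$ is deterministic, $\|\one_{O_k}\zeta_k\|\to0$. We have
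\[
|\Psi_k(\zeta_k+\zeta'_k)-\Psi_k(\zeta_k)-\Psi_k(\zeta_k')|\le K\one_{O_k}|\zeta_k|,\qquad
|\E\chi_k(\zeta_k')|_\cH\le K\PP(O_k)^{1/2}\|\zeta_k'\|.
\]
Thus the residual of $\zeta_k+\zeta_k'$ tends to zero. Also
$|F_k(\zeta_k+\zeta_k')-F_k(\zeta_k)-F_k(\zeta_k')|\le K|\zeta_k||\zeta_k'|$, which tends to zero in $L^1$.
Lemma \ref{stab} completes the proof.
\end{proof}

\section{Necessary Conditions for Quadratic Growth}

Suppose $I_0^f$ is uniformly convex, and let $P$ be as in Lemma \ref{sre}. For $s<T$ and
$v\in L^2_{\cF_s}(\Omega;\R^m)$, let $\Delta H$ and $\Delta\sigma$ be the increments of $H$ and $\sigma$ from
$\bar Z(s)$ to $(\bar X(s),\bar u(s)+v,\E\f(s,\bar X(s),\bar u(s)+v))$. The {\it excess function} is
\[
\cE(s,v)=\E\big[\Delta H+\ip{P(s)\Delta\sigma}{\Delta\sigma}\big].
\]
If $L_u=0$, then for a.e.\ $s$,
\begin{equation}\label{excess}
\cE(s,v)=\E\big[F(s,0,v,\nu)+\ip{P(s)\gamma(s,0,v,\nu)}{\gamma(s,0,v,\nu)}\big],\qquad \nu=\E\chi(s,0,v).
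\end{equation}
We can now state the Nash, Weierstrass and Jacobi conditions.

\medskip
{\bf(N)} For some $\delta>0$, $J^f(u)\ge J^f(\bar u)+\delta\|u-\bar u\|^2$ for all $u\in\cU$.

\smallskip
{\bf(W)} For some $\delta>0$ and a.e.\ $s$, $\cE(s,v)\ge\delta\,\E|v|^2$ for all
$v\in L^2_{\cF_s}(\Omega;\R^m)$.

\smallskip
{\bf(J)} $I_0(w)>0$ for all $w\in\cU\setminus\{0\}$.

\medskip
By Propositions \ref{rep} and \ref{split1}, (N) implies that $L_u=0$ and that
$I^f_\e(w)\ge\delta\|w\|^2$ for all $\e\in[0,1]$. Hence (W) is meaningful whenever (N) holds.

\begin{theorem}\label{nec}
Let {\rm(H1)--(H2)} hold, and let \eqref{growth} hold near $\bar u$ with some $\delta\ge0$. Then

{\rm(i)} $J^f(u)\ge J^f(\bar u)+\delta\|u-\bar u\|^2$ for all $u\in\cU$;

{\rm(ii)} $I_0(w)\ge\delta\|w\|^2$ for all $w\in\cU$;

{\rm(iii)} if $I_0^f$ is uniformly convex, which is automatic when $\delta>0$, then for a.e.\ $s$ we have
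$\cE(s,v)\ge\delta\,\E|v|^2$ for all $v\in L^2_{\cF_s}(\Omega;\R^m)$.
\end{theorem}

\begin{proof}
By Proposition \ref{rep}, $L_u=0$, and every bounded sequence $w_k$ satisfies
\begin{equation}\label{test}
I_{\e_k}(w_k)\ge\delta\|w_k\|^2\qquad\hbox{for large }k.
\end{equation}
A constant sequence gives (ii).

(i) Suppose $I_1^f(w)<\delta\|w\|^2$. By continuity we may assume that $w=0$ on $[t,t+h]$ for some $h>0$.
Let $(y,w,0)$ be the frozen solution and $Y=\int[F(y,w,0)-\delta|w|^2]\dv$. Since $\E Y<0$, there are
$c>0$ and an event of positive probability in $\cF_{t+h}$ on which
\[
\E[Y|\cF_{t+h}]\le-c,\qquad \E\Big[\int_t^T|w|^2ds\,\Big|\,\cF_{t+h}\Big]\le1/c .
\]
As $\cF_{t+h}$ is atomless, this event has subsets $O_k\in\cF_{t+h}$ with $0<\PP(O_k)=\e_k^2\to0$. The
controls $c_k=\e_k^{-1}\one_{O_k}w$ are bounded in $\cU$, and their frozen states are
$\e_k^{-1}\one_{O_k}y$. Proposition \ref{split2} with $a_k=0$ gives
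\[
I_{\e_k}(c_k)-\delta\|c_k\|^2=\e_k^{-2}\E[\one_{O_k}Y]+o(1)\le-c+o(1),
\]
contrary to \eqref{test}.

(iii) Take a rational $r\in(t,T)$ and a bounded $\cF_r$-measurable $v$, and put
$\zeta^v(s)=(0,v,\E\chi(s,0,v))$. Let $s\in(r,T)$ be a Lebesgue point of the bounded functions
$\E F(\zeta^v)$ and $\gamma(\zeta^v)$, the latter with values in $L^2(\Omega)$. Let $\eta_1,\dots,\eta_d$ be
the columns of $\gamma(s,\zeta^v(s))$. Choose bounded controls $w_j$ on $[s,T]$, and let $y_j$ be the
linear state in $J^a(s,\eta_j;w_j)$. For small $h$ put
\[
\e=\sqrt h,\qquad \kappa_j=\frac{W_j(s+h)-W_j(s)}{\e},\qquad
\zeta^h=\e^{-1}\zeta^v\one_{[s,s+h)}+\sum_j\kappa_j\,(y_j,w_j,0)\one_{[s+h,T]}.
\]
As $h\to0$, we have $\kappa_j\to0$ and $\kappa_i\kappa_j\to\one_{\{i=j\}}$ weakly in $L^2(\Omega)$. Indeed, an
element of $L^2_{\cF_T}(\Omega)$ is the limit of its conditional expectations given the increments of $W$
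outside $[s,s+h]$, and these are independent of the $\kappa_j$.

We check that the residual of $\zeta^h$ tends to zero. The interval $[s,s+h)$ contributes $O(\sqrt h)$.
The drift and stochastic integrals over that interval add up to $\sum_j\kappa_j\eta_j+o(1)$ in
$L^2(\Omega)$, which equals $\sum_j\kappa_jy_j(s+h)+o(1)$. On $[s+h,T]$ the process $\zeta^h$ is bounded in
$L^4$, so Lemma \ref{lin}(i) allows us to linearize the coefficients. The linearized state equation holds
there exactly, and $\E[\kappa_j\chi_0(y_j,w_j)]\to0$ in $\cH$ because $\kappa_j\to0$ weakly.

By Lemmas \ref{stab} and \ref{lin}(iii), the control component $w^h$ of $\zeta^h$ satisfies
\[
I_\e(w^h)\to\E F(s,\zeta^v(s))+\sum_jJ^a(s,\eta_j;w_j).
\]
By \eqref{test} the limit is at least $\delta\E|v|^2$. Minimizing over the $w_j$ and using
Lemma \ref{sre}, we obtain $\cE(s,v)\ge\delta\E|v|^2$. Finally, for each rational $r$ let $v$ run through a
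countable dense set of bounded variables. This excludes a single null set of times. The claim follows,
since $\cE(s,\cdot)$ is continuous and $\bigcup_{r<s}L^2_{\cF_r}$ is dense in $L^2_{\cF_s}$.
\end{proof}

If the data do not depend on $z$, then $J^f=J$, and (i) says that every local minimizer in $\cU$ is
global. So the global nature of (N) cannot be avoided.

\section{Sufficiency of the Three Conditions}

Our first main result is the following.

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold. Then $J$ has quadratic growth at $\bar u$ if and only if {\rm(N)}, {\rm(W)} and
{\rm(J)} hold.
\end{theorem}

The proof rests on an asymptotic completion of squares, which keeps the full nonlinearity in the control.

\begin{lemma}\label{square}
Assume {\rm(N)}. Let $a_k\to0$ weakly in $\cU$, with UI energies. Let $\zeta_k=(y_k,a_k,\mu_k)$ solve
\eqref{sys} with $\e=\e_k$, and put $v_k=a_k-\Theta y_k$. Then $v_k$ is bounded in $\cU$ and
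\begin{equation}\label{sq}
I_{\e_k}(a_k)=\e_k^{-2}\int_t^T\cE(s,\e_kv_k(s))\,ds+o(1).
\end{equation}
Moreover, $\|v_k\|\to0$ implies $\|a_k\|\to0$.
\end{lemma}

\begin{proof}
Put $\kappa=1+|\Lambda|$, with $\Lambda(T)=0$ and $\Theta(T)=0$. Then $|\Theta|\le K\kappa$.

{\it Step 1: $\kappa^2|y_k|^2$ is UI.} Choose $c$ with $P+cI\ge0$. Since $\Theta^\top\Sigma_0\Theta\ge0$, the
drift of the bounded process $|P+cI|^2$ is at least $\frac12|\Lambda|^2-K$. Therefore
$\E[\int_\tau^T\kappa^2ds|\cF_\tau]\le K$ for all stopping times $\tau$. The process
$U(s)=(\sup_{r\le s}|y_k(r)|^2-M)^+$ is continuous, adapted and nondecreasing, so
\[
\E\int_t^T\kappa^2U\,ds=\E\int_t^T\Big(\int_r^T\kappa^2ds\Big)dU(r)\le K\,\E U(T).
\]
By Proposition \ref{split2}(i), this tends to zero as $M\to\infty$, uniformly in $k$. The claim follows
from $\kappa^2|y_k|^2\le M\kappa^2+\kappa^2U$. In particular, $v_k$ is bounded in $\cU$.

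{\it Step 2: averages of the state vanish.} Let $\Xi$ be a process of linear maps $\R^n\to\KK$ with
$|\Xi|\le K\kappa$. For $\varpi$-a.e.\ $s$, the map $\eta\mapsto\E[\Xi(s)\eta]$ is Hilbert--Schmidt on
$L^2(\Omega;\R^n)$. Hence $\E[\Xi(s)y_k(s)]\to0$ by Proposition \ref{split1}. Step 1 and Vitali's theorem give
\begin{equation}\label{avg}
\E[\Xi y_k]\to0\quad\hbox{in }\cH .
\end{equation}
Set $\alpha_k=(y_k,\Theta y_k,0)$, $\nu_k=\E\chi_k(0,v_k)$ and $\zeta_k'=(0,v_k,\nu_k)$. By Lemma \ref{lin}(i) and
\eqref{avg}, $\mu_k-\nu_k\to0$ in $\cH$. Thus $\zeta_k=\zeta_k'+\alpha_k+o(1)$ in $L^2$, and Lemma \ref{lin} yields
\begin{equation}\label{exp}
\begin{aligned}
\beta_k(\zeta_k)&=\beta_k(\zeta_k')+(A+B\Theta)y_k+o(1)&&\hbox{in }L^2,\\
\gamma_k(\zeta_k)&=\gamma_k(\zeta_k')+(C+D\Theta)y_k+o(1)&&\hbox{in }L^2,\\
F_k(\zeta_k)&=F_k(\zeta_k')+2\cB(\alpha_k,\zeta_k')+F_0(\alpha_k)+o(1)&&\hbox{in }L^1.
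\end{aligned}
\end{equation}

{\it Step 3: completion of squares.} By \eqref{exp}, the terminal part of $I_{\e_k}(a_k)$ is
$\E\ip{Gy_k(T)}{y_k(T)}+o(1)$. Express it by It\^o's formula for $\ip{Py_k}{y_k}$. Step 1 shows that all
terms are integrable and that the stochastic integrals are martingales. Now insert \eqref{exp}. The terms
quadratic in $y_k$ cancel by \eqref{ric}, and we are left with
\begin{align*}
I_{\e_k}(a_k)={}&\E\int_t^T\big[F_k(\zeta_k')+\ip{P\gamma_k(\zeta_k')}{\gamma_k(\zeta_k')}\big]ds+o(1)\\
&+2\E\int_t^T\big[\ip{Py_k}{\beta_k(\zeta_k')}+\ip{(PC+PD\Theta+\Lambda)y_k}{\gamma_k(\zeta_k')}
+\cB(\alpha_k,\zeta_k')\big]ds .
\end{align*}
By \eqref{excess}, the first line is the right side of \eqref{sq}. In the second line, Step 1 and
Lemma \ref{lin}(ii) allow us to replace $\beta_k,\gamma_k$ by $\beta_0,\gamma_0$. The integrand then becomes
\[
\ip{[B^\top P+D^\top(PC+\Lambda)+S+\Sigma_0\Theta]y_k}{v_k}+\ip{\Xi y_k}{\nu_k},
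\]
with $\Xi$ independent of $k$ and $|\Xi|\le K\kappa$. The first term is zero by the definition of $\Theta$.
The second contributes $o(1)$ by \eqref{avg}, since $\nu_k$ is deterministic and bounded in $\cH$. This
proves \eqref{sq}.

{\it Step 4.} If $\|v_k\|\to0$, then $\nu_k$ and $\mu_k$ tend to zero in $\cH$. The drift and diffusion of
$y_k$ are bounded by $K(\kappa|y_k|+|v_k|+|\mu_k|)$. Let $\rho(s)=\exp(-K'\int_t^s\kappa^2dr)$ with $K'$ large.
It\^o's formula for $\rho|y_k|^2$ gives
\[
\E\int_t^T\rho\,\kappa^2|y_k|^2ds\le K(\|v_k\|^2+|\mu_k|_\cH^2)\to0 .
\]
So $\kappa y_k\to0$ in measure on $[t,T)\times\Omega$, and in $L^2$ by Step 1. Hence
$a_k=v_k+\Theta y_k\to0$ in $\cU$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity is Theorem \ref{nec}. Assume the three conditions, and suppose that quadratic growth fails.
Then there are $\e_k\to0$ and $w_k$ with $\|w_k\|=1$ and $I_{\e_k}(w_k)\le1/k$. Along a subsequence,
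$w_k\to w$ weakly. Let $e_k$ be the energy of $w_k-w$.

We use the Kadec--Pe{\l}czy\'nski truncation. Along a further subsequence,
$\ell(M)=\lim_k\E(e_k\wedge M)$ exists for every integer $M$, and $\ell(M)\uparrow\ell<\infty$. Passing to a
subsequence once more and relabeling, we may assume $\E(e_k\wedge k)\le\ell+1/k$. Then
$\limsup_k\E(e_k\wedge k-M)^+\le\ell-\ell(M)$, so $e_k\wedge k$ is UI.

Let $\tau_k$ be the first time at which the accumulated energy of $w_k-w$ reaches $k$, or $T$ if there is
no such time. Then $\PP(\tau_k<T)\le K/k$. Write
\[
w_k=w+a_k+c_k,\qquad a_k=(w_k-w)\one_{[t,\tau_k)}.
\]
The $c_k$ are bounded and carried by events of vanishing probability, so they tend weakly to zero. Hence
$a_k\to0$ weakly, and the energies of the $a_k$ are UI. Propositions \ref{split1} and \ref{split2},
followed by Lemma \ref{square}, (W) and (N), give
\[
I_{\e_k}(w_k)=I_0(w)+I_{\e_k}(a_k)+I^f_{\e_k}(c_k)+o(1)\ge I_0(w)+\delta\|v_k\|^2+\delta\|c_k\|^2+o(1).
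\]
By (J) we must have $w=0$, $\|v_k\|\to0$ and $\|c_k\|\to0$. Lemma \ref{square} then gives $\|a_k\|\to0$,
which contradicts $\|w_k\|=1$.
\end{proof}

\begin{remark}
Consider the LQ problem of \cite{S} with bounded coefficient matrices, and a control with $L_u=0$.
Condition (N) is uniform convexity of the problem without mean-field terms. By \cite{SLY} this is
strongly regular solvability of Sun's first Riccati equation, which is \eqref{ric} with $\Lambda=0$. With
$\Sigma$ as in \eqref{Sigma},
\[
\cE(s,v)=\E\ip{\Sigma_0(v-\E v)}{v-\E v}+\ip{\Sigma\,\E v}{\E v},
\]
so (W) adds exactly the uniform positivity of $\Sigma$. Given these two conditions, Theorem \ref{main} and
\cite[Theorem 5.2]{S} show that (J) is equivalent to the solvability of the second Riccati equation.
\end{remark}

\section{Quadratic Growth and the $N$-Agent Problem}

In this section we add the following assumption.

\medskip
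{\bf(H3)} The maps $\f$ (for $s<T$) and $\psi$ are bounded deterministic functions of $x$ alone.

\medskip
We work on the product of $N$ copies of $\Omega$, with the augmented filtration $\{\cF^N_s\}$ of
$W^1,\dots,W^N$. On objects defined earlier, a superscript $i$ means evaluation on the $i$th copy. Write
$\av=\frac1N\sum_{i=1}^N$. For square integrable $\{\cF_s^N\}$-progressive controls
$\mathbf u=(u^1,\dots,u^N)$, let
\[
dX^i=b^i(s,X^i,u^i,z^N)\,ds+\sigma^i(s,X^i,u^i,z^N)\,dW^i,\quad X^i(t)=\xi^i,\qquad z^N(s)=\av\f(s,X^i(s)),
\]
\[
J_N(\mathbf u)=\av\E\int f^i(s,X^i,u^i,z^N)\dv,\qquad V_N=\inf J_N,\qquad\|\mathbf u\|_N^2=\av\|u^i\|^2 .
\]
The control $\bar{\mathbf u}=(\bar u^1,\dots,\bar u^N)$ lets each agent use only its own noise. Our second
main result is as follows.

\begin{theorem}\label{particle}
Let {\rm(H1)--(H3)} hold. The following statements are equivalent.

{\rm(a)} $J$ has global quadratic growth at $\bar u$.

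{\rm(b)} {\rm(N)} and {\rm(J)} hold, and the mean fields of every minimizing sequence of $J$ converge to
$\bar z$ in $\cH$.

{\rm(c)} There are $c,K>0$ such that, for all large $N$ and all $\mathbf u$,
\begin{equation}\label{Nineq}
J_N(\mathbf u)\ge J(\bar u)+c\,\|\mathbf u-\bar{\mathbf u}\|_N^2-K/N .
\end{equation}
When they hold, we have for all large $N$ and all $\mathbf u$
\begin{equation}\label{rates}
|V_N-V|\le\frac KN,\qquad J_N(\bar{\mathbf u})\le V_N+\frac KN,\qquad
\|\mathbf u-\bar{\mathbf u}\|_N^2\le K\Big(J_N(\mathbf u)-V_N+\frac1N\Big).
\end{equation}
\end{theorem}

We first turn global growth into a family of inequalities for one agent. For $\mu\in\cH$ and $w\in\cU$,
let $y^\mu$ solve $dy=\beta(y,w,\mu)ds+\gamma(y,w,\mu)dW$, $y(t)=0$, with $\mu$ as an external input.

\begin{lemma}\label{dual}
Let \eqref{growth} hold on all of $\cU$ with $\delta>0$. There is a constant $K$ with the following
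property. For every $\mu\in\cH$ there is $\pi\in\cH$ with $|\pi|_\cH\le K|\mu|_\cH$ such that
\[
Y^\mu(w)=\int\Big[F(y^\mu,w,\mu)+\ip\pi{\chi(y^\mu)-\mu}-\frac\delta4|w|^2\Big]\dv
\]
satisfies $\E Y^\mu(w)\ge\frac\delta4\|w\|^2$ for all $w\in\cU$.
\end{lemma}

\begin{proof}
Put $r(w)=\E\chi(y^\mu)-\mu$ and $c(w)=\E\int F(y^\mu,w,\mu)\dv-\frac\delta2\|w\|^2$. By Lemma \ref{stab},
\[
c(w)\ge\tfrac\delta2\|w\|^2-K|r(w)|_\cH\big(\|w\|+|r(w)|_\cH\big)\ge-K_1|r(w)|^2_\cH,
\]
with $K_1>0$ independent of $\mu$.

The closure of the range of $(r,c)$ in $\cH\times\R$ is convex. To see this, it suffices by continuity to
mix two controls $w_1,w_2$ that vanish on some interval $[t,t+h]$. Given $\theta\in[0,1]$, choose
$O_k\in\cF_{t+h}$ with $\one_{O_k}\to\theta$ weakly$^*$, and use $w_1$ on $O_k$ and $w_2$ elsewhere. The states
are pasted in the same way, so $(r,c)$ tends to $\theta(r,c)(w_1)+(1-\theta)(r,c)(w_2)$.

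Separate this closure from the open convex set $\{(r,c):c<-K_1|r|_\cH^2\}$. The latter projects onto $\cH$,
so the separating hyperplane is not vertical. We obtain $\pi$ with
$c(w)+\ip\pi{r(w)}_\cH\ge|\pi|^2_\cH/(4K_1)$ for all $w$. This gives the inequality for $\E Y^\mu$. It also
gives the bound on $\pi$, because $|c(0)|\le K|\mu|_\cH^2$ and $|r(0)|_\cH\le K|\mu|_\cH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{particle}]
(a) $\Rightarrow$ (b). Apply Theorem \ref{nec}, and note that every minimizing sequence converges to $\bar u$.

(b) $\Rightarrow$ (a). Under (H3) we have $\nu=0$ in \eqref{excess}. The proof of Theorem \ref{nec}(iii),
with $\chi$ replaced by $0$, therefore derives (W) from (N). So Theorem \ref{main} gives local quadratic
growth. Let $(y,w,\mu)$ solve \eqref{sys} with $\e=1$. Comparing $y$ with the frozen state, we get
\[
I_1(w)\ge I_1^f(w)-K|\mu|_\cH(\|w\|+|\mu|_\cH)\ge\tfrac\delta2\|w\|^2-K|\mu|_\cH^2 .
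\]
Since $|\mu|_\cH$ is bounded by (H3), this gives \eqref{growth} for large $\|w\|$, with a smaller $\delta$.
It also shows that every minimizing sequence converges to $\bar u$. Hence $V=J(\bar u)$ and
$\inf\{I_1(w):\|w\|\ge r\}>0$ for every $r>0$, which covers the remaining range of $\|w\|$.

(c) $\Rightarrow$ (a). Take independent copies $u^i$ of $u\in\cU$. By Gronwall's inequality and the law of
large numbers in $\cH$, $J_N(\mathbf u)\to J(u)$. Let $N\to\infty$ in \eqref{Nineq}.

(a) $\Rightarrow$ (c). Put $w^i=u^i-\bar u^i$ and $e=\|\mathbf w\|_N+N^{-1/2}$. By density we may assume that,
for some grid $t=t_0<\dots<t_\ell=T$, each $w^i$ equals an $\cF^N_{t_l}$-measurable variable $w_l^i$ on
$[t_l,t_{l+1})$, with values in a finite set $U_0\ni0$. No constant below depends on the grid, $U_0$,
$\mathbf w$ or $N$. Let $\e\in(0,1)$. Only the constants written $K_\e$ depend on $\e$.

{\it Step 1: reduction to the remainder.} Let $y^i=X^i-\bar X^i$ and $\mu^N=z^N-\bar z$. Then
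\[
\mu^N=\av\chi^i(y^i)+\vartheta,\qquad \vartheta=\av\f(\bar X^i)-\bar z,\qquad\E\vartheta=0,\qquad\|\vartheta\|^2\le K/N .
\]
Gronwall's inequality gives $\av\E\sup_s|y^i|^2+\|\mu^N\|^2\le Ke^2$. By (H3), $|\mu^N|_\cH\le r_*$ for a
constant $r_*\ge1$. Formula \eqref{identity} holds for each agent, with $L_u=0$. The $L_z^i$ are
independent and centered, so $\|\av L^i_z\|\le KN^{-1/2}$. Averaging \eqref{identity}, we find
\begin{equation}\label{red}
\Big|J_N(\mathbf u)-J(\bar u)-\av\E\int F^i(y^i,w^i,\mu^N)\dv\Big|\le KeN^{-1/2}.
\end{equation}
In particular, $J_N(\bar{\mathbf u})\le J(\bar u)+K/N$. Hence \eqref{rates} will follow from \eqref{Nineq}.

{\it Step 2: quantization of $\mu^N$.} Let $\Pi$ be an orthogonal projection of finite rank in $\KK$. Let
$\lfloor s\rfloor$ be the last point not exceeding $s$ of a uniform grid of $[t,T]$ with mesh $h$, and put
\[
\theta(s)=\sup_{y\ne0}|\chi(s,y)-\Pi\chi(\lfloor s\rfloor,y)|/|y| .
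\]
This process is bounded, and it tends to zero pointwise as $h\to0$ and $\Pi\uparrow I$. Indeed, for
$|y|\ge M$ the quotient is at most $K/M$ by (H3), and for $|y|\le M$ we use the continuity of $\f_x$ and
$\bar X$. Fix $h\le\e^2$ and $\Pi$ with $\|\theta\|\le\e$. The function
$\widetilde\mu(s)=\Pi\av\chi^i(\lfloor s\rfloor,y^i(\lfloor s\rfloor))$ lies in a finite-dimensional space
$\cV\subset\cH$ determined by $h$ and $\Pi$. The difference $\mu^N-\widetilde\mu$ is bounded, and
\[
|\mu^N-\widetilde\mu|^2(s)\le K\Big[|\vartheta(s)|^2+\av\theta^i(s)^2\cdot\av|y^i(s)|^2
+\av|y^i(s)-y^i(\lfloor s\rfloor)|^2\Big].
\]
The last term has integral at most $Khe^2$. By Chebyshev's inequality,
$\av\theta^i(s)^2\le\E\theta(s)^2+\e^2$ outside an event of probability at most $K_\e/N$. Therefore
$\E\operatorname{dist}(\mu^N,\cV)^2\le K\e^2e^2+K_\e/N$.

For each radius $r=2^{-k}r_*>N^{-1/2}$, $k\ge0$, choose an $\e r$-net of at most $K_\e$ points in the ball
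of radius $r$ of $\cV$. Divide the event $\{r/2<|\mu^N|_\cH\le r\}$ according to a net point nearest to
$\mu^N$. Enumerate the resulting events, net points and radii as $(O_j,\mu_j,r_j)$, $1\le j\le j_N$. Let
$O_0$ be the remaining event, with $\mu_0=0$ and $r_0=N^{-1/2}$. Then $|\mu_j|_\cH\le r_j$, we have
$|\mu^N|_\cH\le r_j$ on $O_j$, and
\begin{equation}\label{cells}
\begin{gathered}
j_N\le K_\e\log(2N),\qquad\sum_jr_j\le K_\e,\qquad\sum_j\PP(O_j)r_j^2\le Ke^2,\\
\sum_j\E\big[\one_{O_j}|\mu^N-\mu_j|^2_\cH\big]\le K\e^2e^2+K_\e/N .
\end{gathered}
\end{equation}

{\it Step 3: replacing $\mu^N$ by $\mu_j$.} Let $y_j^i$ be the state of agent $i$ with control $w^i$ and
external input $\mu_j$. Let $Y_j^i$ be the corresponding variable $Y^{\mu_j}$ of Lemma \ref{dual}, with
multiplier $\pi_j$. Put $d_j(s)=\av|y^i(s)-y^i_j(s)|^2$, and let $m_j$ be the local martingale in It\^o's
formula for $d_j$. Gronwall's inequality, applied path by path, gives
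\[
\sup d_j\le K|\mu^N-\mu_j|_\cH^2+K\sup|m_j| .
\]
Stop when $\int_t^s|\mu^N|^2dr$ exceeds $r_j^2$, which never happens on $O_j$. Up to that time,
$\E\sup|y^i-y_j^i|^4\le Kr_j^4$. The $W^i$ are orthogonal, so $\E\sup|m_j|^2\le Kr_j^4/N$ up to the same
time. Since $\PP(O_j)^{1/2}r_j\le Ke$, we get $\E[\one_{O_j}\sup|m_j|]\le Ker_jN^{-1/2}$. By \eqref{cells},
\[
\cD:=\sum_j\E\big[\one_{O_j}\big(\sup d_j+|\mu^N-\mu_j|_\cH^2\big)\big]\le K\e^2e^2+K_\e eN^{-1/2}.
\]
Replacing $(y^i,\mu^N)$ by $(y_j^i,\mu_j)$ on each $O_j$ changes the integral in \eqref{red} by at most
$K(e\sqrt\cD+\cD)$. The multiplier terms contribute at most $Ke(\sqrt\cD+N^{-1/2})$, because
$|\pi_j|_\cH\le Kr_j$ and
\[
\av\chi^i(y_j^i)-\mu_j=\av[\chi^i(y_j^i)-\chi^i(y^i)]+(\mu^N-\mu_j)-\vartheta .
\]
Using $e\sqrt\cD\le\e e^2+\cD/\e$, we arrive at
\begin{equation}\label{red2}
J_N(\mathbf u)-J(\bar u)\ge\frac\delta4\|\mathbf w\|_N^2+\sum_j\E\big[\one_{O_j}\av Y_j^i\big]
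-K\e e^2-K_\e eN^{-1/2}.
\end{equation}

{\it Step 4: value processes of one agent.} On $\Omega$, identify $v\in U_0^\ell$ with a deterministic step
control, and define backwards
\[
\Phi_{j,\ell}(v)=Y^{\mu_j}(v),\qquad
\Phi_{j,l}(v_0,\dots,v_{l-1})=\min_{v_l\in U_0}\E\big[\Phi_{j,l+1}(v_0,\dots,v_l)\,\big|\,\cF_{t_l}\big].
\]
The minimizers define an admissible control, so $\E\Phi_{j,0}\ge0$ by Lemma \ref{dual}. Let $\Phi^i_{j,l}$ be
$\Phi_{j,l}(w_0^i,\dots,w_{l-1}^i)$ evaluated on the $i$th copy. It is an $\{\cF^N_{t_l}\}$-submartingale with
terminal value $Y_j^i$. Write its Doob decomposition as
\[
\Phi^i_{j,l}=\E\Phi_{j,0}+M^i_{j,l}+\Gamma^i_{j,l},
\]
where $M_j^i$ is a centered martingale and $\Gamma_j^i$ is predictable and nondecreasing, with
$\Gamma_{j,0}^i=0$. The variables $M^i_{j,0}$ are independent over $i$. Given $\cF^N_{t_l}$, the increment
$M_{j,l+1}^i-M^i_{j,l}$ depends only on the increments of $W^i$. So the martingales of different agents are
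orthogonal, and they remain so after each is stopped at its own stopping time.

We claim that, for $j\ge1$,
\begin{align}
|\Phi_{j,l}^i|+|\Phi_{0,l}^i|&\le K\Big(r_j^2+\sup_{s\le t_l}\big(|y_j^i|^2+|y_0^i|^2\big)
+\int_t^{t_l}|w^i|^2ds\Big),\label{val1}\\
|\Phi^i_{j,l}-\Phi^i_{0,l}|&\le K\Delta_j^i(\Delta_j^i+\Upsilon^i),\label{val2}
\end{align}
where $\Delta_j^i=r_j+\sup_s|y_j^i-y_0^i|$ and $\Upsilon^i=\sup_s|y_0^i|+(\int_t^T|w^i|^2ds)^{1/2}$.

Indeed, $\Phi_{j,l}$ is the cost accrued before $t_l$ plus the least conditional cost from $t_l$ on. The
accrued costs obey both bounds because $|\nabla F(\zeta)|\le K|\zeta|$ and $|\pi_j|_\cH\le Kr_j$. Let
$c_j(x;w')$ be the conditional cost of a continuation $w'$ from the state $x$ at time $t_l$, and let $a^2$
be the conditional expectation of the energy of $w'$. The standard estimates for Lipschitz equations give,
for all $j\ge0$,
\begin{equation}\label{togo}
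|c_j(x;w')-c_0(x';w')|\le K\big(|x-x'|+|\mu_j|_\cH\big)\big(|x|+|x'|+|\mu_j|_\cH+a\big).
\end{equation}
Lemma \ref{dual} with $\mu=0$, applied to $\one_Ow'$ for $O\in\cF_{t_l}$, gives $c_0(0;w')\ge\frac\delta4a^2$.
Also $c_0(0;0)=0$. Using \eqref{togo} with $x'=0$ and comparing with $w'=0$, we see that an optimal
continuation has $a\le K(|x|+|\mu_j|_\cH)$, and that its cost is at most $K(|x|+|\mu_j|_\cH)^2$ in absolute
value. This proves \eqref{val1}. Inserting in \eqref{togo} the optimal continuation of each of the two
problems proves \eqref{val2}.

{\it Step 5: the sum in \eqref{red2}.} Fix $j\ge1$. Let $\tau=\tau_j^i$ be the first $l<\ell$ with
$\int_t^{t_{l+1}}|w^i|^2ds>N^{1/2}r_j^2$, or $\ell$ if there is none. It is a stopping time, because $w_l^i$
is known at time $t_l$. We have $\Phi^i_{j,\tau}\ge M^i_{j,\tau}$ and
$\Phi^i_{0,\ell}-\Phi^i_{0,\tau}\ge M^i_{0,\ell}-M^i_{0,\tau}$. Together with \eqref{val2} at $l=\tau$ and $l=\ell$,
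this gives the pathwise bound
\begin{equation}\label{path}
Y_j^i\ge M^i_{0,\ell}+(M^i_{j,\tau}-M^i_{0,\tau})-K\Delta_j^i(\Delta_j^i+\Upsilon^i)\one_{\{\tau<\ell\}} .
\end{equation}
For $j=0$ we simply use $Y_0^i\ge M^i_{0,\ell}$. The term $M^i_{0,\ell}$ is the same on all cells, so its
total contribution is $\E M^i_{0,\ell}=0$.

For the second term in \eqref{path}, recall that a submartingale $\Phi$ with compensator $\Gamma$ satisfies
\[
\E\Gamma_\ell^2\le2\E\sum_l(\Gamma_\ell-\Gamma_l)(\Gamma_{l+1}-\Gamma_l)
=2\E\sum_l(\Phi_\ell-\Phi_l)(\Gamma_{l+1}-\Gamma_l)\le4\E\big[\Gamma_\ell\max_l|\Phi_l|\big].
\]
So its martingale part has second moment at most $K\E\max_l|\Phi_l|^2$. Apply this to the stopped
processes. By \eqref{val1} and the definition of $\tau$,
\[
\E|M^i_{j,\tau}|^2+\E|M^i_{0,\tau}|^2\le Kr_j^4+K\E\Big(\int_t^{t_\tau}|w^i|^2ds\Big)^2
\le K\big(r_j^4+N^{1/2}r_j^2\|w^i\|^2\big).
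\]
By orthogonality and $\PP(O_j)^{1/2}r_j\le Ke$,
\[
\big|\E\big[\one_{O_j}\av(M^i_{j,\tau}-M^i_{0,\tau})\big]\big|\le Ker_jN^{-1/2}+Ke^2N^{-1/4}.
\]

For the third term, Chebyshev's inequality gives $\av\PP(\tau_j^i<\ell)\le\rho$, where
$\rho=e^2N^{-1/2}r_j^{-2}$. Note that $1/\rho\le KN^{3/2}$. We also have $\E(\Delta_j^i)^{12}\le Kr_j^{12}$ and
$\av\E(\Upsilon^i)^2\le Ke^2$. H\"older's inequality yields
\[
\av\E\big[\Delta_j^i(\Delta_j^i+\Upsilon^i)\one_{\{\tau<\ell\}}\big]
\le Kr_j^2\rho^{5/6}+Kr_je\rho^{5/12}\le Ke^2N^{-1/8}.
\]
Summing over $j$ and using \eqref{cells} and \eqref{red2}, we obtain
\[
J_N(\mathbf u)-J(\bar u)\ge\frac\delta4\|\mathbf w\|^2_N-\big(K\e+K_\e N^{-1/8}\log(2N)\big)e^2-K_\e eN^{-1/2}.
\]
Finally, $K_\e eN^{-1/2}\le\e e^2+K_\e^2/(\e N)$ and $e^2\le2\|\mathbf w\|_N^2+2/N$. Choosing first $\e$ small and
then $N$ large gives \eqref{Nineq} with $c=\delta/8$.
\end{proof}

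\section{Examples}

In all three examples $n=d=1$, $\bar u=0$ and $p=q=\lambda=0$, so (H2) holds. The first shows that (N) does
not follow from (W) and (J), and that a mean field can create local minimizers that are not global.

\begin{example}
On $[0,1]$ let $dX=u\,ds$, $X(0)=0$. Let $g_0$ be smooth and compactly supported, with $g_0=0$ near $0$ and
$g_0(1)=-2$. Compare
\[
J^{(1)}(u)=\E g_0(X(1))+\|u\|^2,\qquad J^{(2)}(u)=g_0(\E X(1))+\|u\|^2 .
\]
In both cases $P=0$, $\cE(s,v)=\E v^2$ and $I_0(w)=\|w\|^2$, while $u\equiv1$ has cost $-1$. The frozen cost
of $J^{(2)}$ is $\|u\|^2$, so $J^{(2)}$ has quadratic growth at $0$. The frozen cost of $J^{(1)}$ is $J^{(1)}$
itself. By Theorem \ref{nec}(i), $0$ is not even a local minimizer of $J^{(1)}$.
\end{example}

The next example shows that (W) does not follow from (N) and (J), and that it needs the Riccati solution.

\begin{example}
On $[0,1]$ let $u=(u_1,u_2)$, $z=\E u_2$, $dX=u_1\,ds+z\,dW$, $X(0)=0$, and
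\[
J(u)=\E\Big\{X(1)^2+\int_0^1\Big(|u|^2-\frac{\kappa z^4}{1+z^2}\Big)ds\Big\},\qquad\kappa>0 .
\]
We have $J^f(w)\ge\|w\|^2$ and $I_0(w)\ge\|w\|^2$, so (N) and (J) hold for every $\kappa$. Equation \eqref{ric}
reads $\dot P=P^2$, $P(1)=1$. Thus $P(s)=1/(2-s)$ and
\[
\cE(s,v)=\E|v|^2+\frac{(\E v_2)^2}{2-s}-\frac{\kappa(\E v_2)^4}{1+(\E v_2)^2}.
\]
If $\kappa<3/2$, then (W) holds and $J$ has quadratic growth at $0$. This includes the range $1<\kappa<3/2$,
where the expected running cost is unbounded below. If $\kappa>3/2$, then $\cE(s,v)<0$ for small $s$ and
$v=(0,v_2)$ with $v_2$ a large constant. By Theorem \ref{nec}(iii), $0$ is then not a local minimizer.

In our normalization, Peng's second-order adjoint process solves \eqref{ric} without the term
$\Theta^\top\Sigma_0\Theta$, and here it equals $1$. With this process in place of $P$, the inequality in (W)
holds for all $\kappa<2$. So for $3/2<\kappa<2$ a strict maximum condition of Peng's type, the Nash condition
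and a coercive second variation all hold at a control that is not locally optimal.
\end{example}

The last example shows that the rate $1/N$ is sharp, and that it can fail without (J).

\begin{example}
Let $t>0$, $T=t+1$, $\xi=\operatorname{sgn}W(t)$, $dX=u\,ds$, and $\f=0$ for $s<T$. Let $\psi$ be smooth,
bounded and $1$-Lipschitz, with $\psi(x)=x$ on $[-2,2]$. Put
\[
J(u)=\|u\|^2-\frac{\kappa z^2}{1+z^2},\qquad z=\E\psi(X(T)),\qquad0<\kappa\le1 .
\]
Since $|z|\le\|u\|$, we have $V=J(0)=0$. Write $\bar\xi=\av\xi^i$.

If $\kappa<1$, then $J(u)\ge(1-\kappa)\|u\|^2$, and Theorem \ref{particle} gives $V_N\ge-K/N$ for large $N$. On
the other hand, $V_N\le J_N(0)\le-\frac\kappa2\E\bar\xi^2=-\frac\kappa{2N}$.

If $\kappa=1$, then $J(u)\ge\|u\|^4/(1+\|u\|^2)$, so every minimizing sequence converges to $0$. Conditions
(N) and (W) hold, but $I_0(w)=0$ for $w\equiv1$. Let $a=\pm N^{-1/6}$ have the sign of $\bar\xi$, and take
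$u^i\equiv a-\bar\xi$. Then $z^N(T)=a$. H\"older's inequality gives $\E|\bar\xi|\ge(3N)^{-1/2}$, and therefore
\[
V_N\le\E\big[a^4-2|a||\bar\xi|+\bar\xi^2\big]\le-\Big(\frac2{\sqrt3}-1\Big)N^{-2/3}+\frac1N .
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{ABC} B.~Acciaio, J.~Backhoff-Veraguas and R.~Carmona, Extended mean field control problems:
stochastic maximum principle and transport perspective, {\it SIAM J. Control Optim.} 57 (2019).

\bibitem{AE} J.-P.~Aubin and I.~Ekeland, Estimates of the duality gap in nonconvex optimization,
{\it Math. Oper. Res.} 1 (1976).

\bibitem{BS} J.~F.~Bonnans and F.~J.~Silva, First and second order necessary conditions for stochastic
optimal control problems, {\it Appl. Math. Optim.} 65 (2012).

\bibitem{BC} A.~Briani and P.~Cardaliaguet, Stable solutions in potential mean field game systems,
{\it NoDEA Nonlinear Differential Equations Appl.} 25 (2018).

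\bibitem{BDL} R.~Buckdahn, B.~Djehiche and J.~Li, A general stochastic maximum principle for SDEs of
mean-field type, {\it Appl. Math. Optim.} 64 (2011).

\bibitem{BLP} R.~Buckdahn, J.~Li and S.~Peng, Mean-field backward stochastic differential equations and
related partial differential equations, {\it Stochastic Process. Appl.} 119 (2009).

\bibitem{CJMS} P.~Cardaliaguet, J.~Jackson, N.~Mimikos-Stamatopoulos and P.~E.~Souganidis, Sharp convergence
rates for mean field control in the region of strong regularity, arXiv:2312.11373.

\bibitem{DDJ} S.~Daudin, F.~Delarue and J.~Jackson, On the optimal rate for the convergence problem in mean
field control, {\it J. Funct. Anal.} 287 (2024).

\bibitem{FZZ} H.~Frankowska, H.~Zhang and X.~Zhang, First and second order necessary conditions for
stochastic optimal controls, {\it J. Differential Equations} 262 (2017).

\bibitem{GPW} M.~Germain, H.~Pham and X.~Warin, Rate of convergence for particle approximation of PDEs in
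Wasserstein space, {\it J. Appl. Probab.} 59 (2022).

\bibitem{GM} Y.~Grabovsky and T.~Mengesha, Sufficient conditions for strong local minima: the case of $C^1$
extremals, {\it Trans. Amer. Math. Soc.} 361 (2009).

\bibitem{HS} F.~H\"ofer and H.~M.~Soner, Optimal control and potential games in the mean field,
arXiv:2408.00733.

\bibitem{La} D.~Lacker, Limit theory for controlled McKean--Vlasov dynamics, {\it SIAM J. Control Optim.}
55 (2017).

\bibitem{MO} A.~A.~Milyutin and N.~P.~Osmolovskii, {\it Calculus of Variations and Optimal Control},
Amer. Math. Soc., 1998.

\bibitem{P} S.~Peng, A general stochastic maximum principle for optimal control problems,
{\it SIAM J. Control Optim.} 28 (1990).

\bibitem{Ro} L.~C.~G.~Rogers, Pathwise stochastic optimal control, {\it SIAM J. Control Optim.} 46 (2007).

\bibitem{SXZ} G.~Shao, Z.~Q.~Xu and Q.~Zhang, Stochastic LQ optimal control with random coefficients and a
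terminal mean-field cost, arXiv:2605.26721.

\bibitem{S} J.~Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop
solvabilities, {\it ESAIM Control Optim. Calc. Var.} 23 (2017); arXiv:1509.02100.

\bibitem{SLY} J.~Sun, X.~Li and J.~Yong, Open-loop and closed-loop solvabilities for stochastic linear
quadratic optimal control problems, {\it SIAM J. Control Optim.} 54 (2016).

\bibitem{SXY} J.~Sun, J.~Xiong and J.~Yong, Indefinite stochastic linear-quadratic optimal control problems
with random coefficients: closed-loop representation of open-loop optimal controls,
{\it Ann. Appl. Probab.} 31 (2021); arXiv:1809.00261.

\bibitem{Y} J.~Yong, Linear-quadratic optimal control problems for mean-field stochastic differential
equations, {\it SIAM J. Control Optim.} 51 (2013).

\end{thebibliography}
\end{document}
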